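\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks

\title{\Large\bf Stability of iterative distributed moving horizon estimation with bounded disturbances when the iteration does not converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the distributed moving horizon estimation (DMHE) scheme of Li, Bo, Qin and Yin for linear systems, with convex constraints on the first state of the window and hard bounds on the disturbances. The existing stability analysis requires the parallel iteration of the local estimators to converge. We ask what the scheme computes when it does not. If the state block of the convergence condition holds, a requirement that is independent of the disturbance weight, then the iterates approach cycles of period at most two. The midpoint of each cycle is the centralized estimate for tightened constraints. Suppose also that the error matrix of unconstrained centralized estimation is a contraction in a specified norm, and that state constraints are absent or are met by the true state with a margin. Then the midpoint gives an exponentially stable estimator whenever the disturbance sets are symmetric about the origin. Conversely, for every disturbance set with the origin in its interior, there is a three-subsystem plant satisfying these conditions on which the unaveraged scheme is unstable. If the set is not symmetric, the plant can be chosen so that the midpoint estimator is unstable too. For symmetric sets and unconstrained states, explicit error bounds are also derived for finitely many iterations. An exactly solvable example illustrates the results.
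\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, moving horizon estimation (MHE), Jacobi iteration, period-two cycle, bounded disturbances

\section{Introduction}

A large process is usually built from units that exchange material and energy, and it is convenient to give each unit its own state estimator. In a partition-based design, each estimator reconstructs the states of one unit and obtains the remaining information from the other estimators. Moving horizon estimation (MHE) suits this setting because known bounds on states and disturbances can be written directly into the local optimization problems.

Partition-based MHE was developed in \cite{farina}, and recursive arrival costs for it were studied in \cite{arrival}. In the iterative designs \cite{schneider13,schneider16}, the estimators exchange their results several times per sampling period in order to approach the centralized estimate. Li, Bo, Qin and Yin \cite{li} proposed an iterative design, called DMHE-2, in which the subsystem disturbances are decision variables that are both penalized and bounded. They gave a condition under which the iteration converges, and they analyzed stability through the centralized problem that is solved in the limit.

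The disturbance variables make convergence harder to obtain. They add a block to the convergence condition on which the arrival cost has no influence, and this block can fail merely because the horizon is long (Remark~\ref{rmk:long}). One response is to use a different algorithm. The estimator of \cite{schneider17} places no restriction on the partition. Damping by convex combinations is standard in cooperative predictive control \cite{stewart}. Suboptimal MHE \cite{schiller} is stable for any number of iterations, provided that the cost does not exceed that of a candidate supplied by an auxiliary observer. These results do not describe DMHE-2 itself outside its region of convergence. There its disturbance estimates cannot grow without limit, because of the hard bounds. It is therefore natural to ask what the iterates do, and whether they still determine the state.

In this work, we answer this question. The contributions are as follows.
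\begin{enumerate}
\item If the state block of the convergence condition holds, or if the state constraint set is bounded, the iterates approach cycles of period at most two. Without state constraints, a strict violation of the state block leads to exponential growth for some data (Theorem~\ref{thm:cycle}). The midpoint of a cycle solves the centralized problem with tightened constraints (Theorem~\ref{thm:mid}).
\item Suppose in addition that a contraction factor $\kappa$ of the unconstrained centralized estimator is below one. For symmetric disturbance sets, and with a margin in any state constraints, the midpoint gives an exponentially stable estimator, however badly the full convergence condition fails (Theorem~\ref{thm:stab}). Without state constraints, a running mean gives explicit bounds after finitely many iterations (Theorem~\ref{thm:finite}).
\item Neither averaging nor symmetry can be omitted. Among compact convex sets with the origin in their interior, the symmetric ones are exactly those for which the stability guarantee holds for all plants (Theorem~\ref{thm:nec}).
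\end{enumerate}

The two-step energy that we use to obtain period two is a known device from the theory of synchronous symmetric networks \cite{goles,marcus,koiran}. A related function, written in terms of the center and amplitude of an oscillation, is used for unconstrained gradient descent in \cite{litman}. Our contribution is the effect of the oscillation on the estimation error. The main observation is that tightening a symmetric set by the amplitude of the oscillation never removes the zero disturbance from it.

\section{Preliminaries}

\subsection{Notation}
We write $\|x\|_P^2=x^\T Px$, and $\|\cdot\|$ for the Euclidean norm and the matrix norm that it induces. The relations $\succ$ and $\succeq$ refer to definiteness, $\otimes$ is the Kronecker product, and $\one$ is a vector of ones. A set $\WW$ is \emph{symmetric} if $\WW=-\WW$. A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Polyhedra and ellipsoids are examples.

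\subsection{System description}
The plant consists of $n$ subsystems, and its composite model is
\begin{equation}\label{model}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k .
\end{equation}
Here $x_k=\mathrm{col}(x_k^1,\ldots,x_k^n)\in\RR^{n_x}$, the input $u_k$ is known, and $C$ is block diagonal. Fix a horizon $N\ge1$. Stacking $y_{k-N},\ldots,y_k$ and subtracting the response to the known inputs gives
\[
Y_k=Ox_{k-N}+\nu_k,\qquad \nu_k=\Gamma\,\mathrm{col}(w_{k-N},\ldots,w_{k-1})+\mathrm{col}(v_{k-N},\ldots,v_k),
\]
where $O=\mathrm{col}(C,CA,\ldots,CA^N)$. For $0\le t\le N$ and $0\le j<N$, the block $(t,j)$ of $\Gamma$ is $CA^{t-j-1}$ if $t>j$ and zero otherwise.

\subsection{Centralized and distributed moving horizon estimation}
The decision vector $z=(z_x,z_w)$ consists of an estimate $z_x$ of $x_{k-N}$ and estimates $z_w$ of the $N$ disturbances. The weights $P,Q,R\succ0$ are block diagonal with respect to the subsystems. Put
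\[
\bQ=I_N\otimes Q,\qquad \bR=I_{N+1}\otimes R,\qquad S=\mathrm{diag}\{P^{-1},\bQ^{-1}\},\qquad \Pi=[O,\ \Gamma].
\]
The prior is $\bar z=(\bar x_{k-N},0)$, where $\bar x_{k-N}=A\hat x_{k-N-1|k-1}+Bu_{k-N-1}$, and the innovation is $\tilde Y_k=Y_k-O\bar x_{k-N}$. The centralized estimate $z^o$ minimizes
\[
\Phi(z)=\tfrac12\|z-\bar z\|_S^2+\tfrac12\|Y_k-\Pi z\|^2_{\bR^{-1}}
\]
over $\ZZ=\XX\times(\WW^1\times\cdots\times\WW^n)^N$, where $\XX=\XX^1\times\cdots\times\XX^n$. The state constraint thus acts on the first state of the window. This gives the product structure that is also used in the convergence proof of \cite{li}. The following assumption is in force throughout.

\begin{assumption}\label{as:sets}
Each $\XX^i$ is nonempty, closed and convex. Each $\WW^i$ is compact and convex and contains the origin.
\end{assumption}

We have $\nabla\Phi(z)=Mz-b$, with $M=S+\Pi^\T\bR^{-1}\Pi$ and $b=S\bar z+\Pi^\T\bR^{-1}Y_k$. Let $M_d$ retain the entries of $M$ whose row and column belong to the same subsystem, and let $M_r=M-M_d$. Then $M_d\succeq S\succ0$. In DMHE-2, each estimator minimizes $\Phi$ over its own variables while the other variables keep their previous values. Collectively,
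\begin{equation}\label{iter}
z^{[p]}=J(z^{[p-1]}),\qquad J(z')=\arg\min_{z\in\ZZ}\Big\{\tfrac12z^\T M_dz+z^\T(M_rz'-b)\Big\},\qquad z^{[0]}=\bar z .
\end{equation}
The initial disturbance estimates are not specified in \cite{li}, and we take them to be zero. The map $J$ is continuous, since it is an affine map followed by a projection in the norm $\|\cdot\|_{M_d}$.

Define $K=M_d-M_r=2M_d-M$. The eigenvalues of $M_d^{-1}M$ are positive, so the convergence condition $\rho(M_d^{-1}M_r)<1$ of \cite[Theorem~2]{li} is equivalent to
\begin{equation}\label{conv}
K\succ0 .
\end{equation}
The condition $2\lambda_{\min}(M_d)>\lambda_{\max}(M)$ used for DMHE-2 in \cite[Theorem~4]{li} implies \eqref{conv}. We will only need the state block of $K$,
\[
K_{xx}=P^{-1}+2(O^\T\bR^{-1}O)_d-O^\T\bR^{-1}O ,
\]
which does not depend on $Q$.

\begin{assumption}\label{as:state}
Either $K_{xx}\succ0$ or $\XX$ is bounded.
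\end{assumption}

The inequality $K_{xx}\succ0$ is what \eqref{conv} becomes when the disturbance variables are omitted. Finally, let
\[
\DD=\big\{d\in\tfrac12(\ZZ-\ZZ):\ d^\T Kd\le0\big\},\qquad \Delta=\sup_{d\in\DD}\,(-d^\T Kd)\ \ge0 .
\]
The component $d_w$ is bounded on $\frac12(\ZZ-\ZZ)$. Under Assumption~\ref{as:state}, every sublevel set of $d^\T Kd$ in $\frac12(\ZZ-\ZZ)$ is therefore bounded. In particular, $\DD$ is bounded and $\Delta<\infty$. If \eqref{conv} holds, then $\DD=\{0\}$. If $\XX=\RR^{n_x}$ and $K_{xx}\succ0$, scaling all the sets $\WW^i$ by $\tau\ge0$ scales $\DD$ by $\tau$ and $\Delta$ by $\tau^2$.

\section{Two averaged DMHE designs}

In this section, we identify the problem that an oscillating iteration solves, and then use it to define two estimators.

\subsection{Cycles and their midpoints}

\begin{definition}
A pair $(z,z')$ is a \emph{cycle} if $z=J(z')$ and $z'=J(z)$. The case $z=z'$ is allowed. Its \emph{midpoint} is $m=(z+z')/2$ and its \emph{amplitude} is $d=(z-z')/2$. A \emph{limit cycle} is a cycle that is an accumulation point of $(z^{[p]},z^{[p-1]})$.
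\end{definition}

For any two points $z=m+d$ and $z'=m-d$, we have the identity
\begin{equation}\label{grad}
M_dz+M_rz'-b=\nabla\Phi(m)+Kd .
\end{equation}

\begin{theorem}\label{thm:mid}
Let a cycle have midpoint $m$ and amplitude $d$. Then $d\in\DD$, and $m$ is the unique minimizer of $\Phi$ over the tightened set
\[
\ZZ_d=\{\zeta:\ \zeta+d\in\ZZ,\ \zeta-d\in\ZZ\}\subseteq\ZZ .
\]
Moreover, $\|m-z^o\|_M^2\le-d^\T Kd\le\Delta$. If every $\WW^i$ is symmetric, then $(x,0)\in\ZZ_d$ for every $x$ with $x\pm d_x\in\XX$.
\end{theorem}

\begin{proof}
By \eqref{grad}, the optimality conditions for $z=J(z')$ and $z'=J(z)$ are
\[
(\nabla\Phi(m)+Kd)^\T(a-z)\ge0,\qquad (\nabla\Phi(m)-Kd)^\T(a'-z')\ge0\qquad\text{for all }a,a'\in\ZZ .
\]
Taking $a=\zeta+\delta$ and $a'=\zeta-\delta$ and adding gives
\begin{equation}\label{key}
\nabla\Phi(m)^\T(m-\zeta)\le(\delta-d)^\T Kd\qquad\text{whenever }\zeta\pm\delta\in\ZZ .
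\end{equation}
The choice $\delta=0$, $\zeta=m$ shows that $d\in\DD$. The choice $\delta=d$ gives the optimality condition for $m$ on the convex set $\ZZ_d$, which contains $m$. The choice $\delta=0$, $\zeta=z^o$, combined with $\nabla\Phi(z^o)^\T(m-z^o)\ge0$, gives the bound on $\|m-z^o\|_M$.

Finally, if $\WW^i$ is convex and symmetric, then $\frac12(\WW^i-\WW^i)=\WW^i$. Hence both $d_w$ and $-d_w$ are admissible disturbance sequences, which proves the last claim.
\end{proof}

\begin{rmk}
For symmetric sets and $\XX=\RR^{n_x}$, Theorem~\ref{thm:mid} gives $\Phi(z^o)\le\Phi(m)\le\min_x\Phi(x,0)$. The cost of the midpoint lies between the optimal costs with and without disturbance variables. A scalar bound $|\hat w_j|\le r$ is tightened to $|\hat w_j|\le r-|d_j|$. A disturbance estimate that alternates between its two bounds is thus removed from the model, while one that does not oscillate keeps its full range.
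\end{rmk}

\subsection{Implementation of the averaged designs}
The \emph{midpoint estimator} runs \eqref{iter} for infinitely many steps, as in the stability analysis of \cite{li}. It sets $\hat x_{k-N|k}=m_x$, where $m$ is the midpoint of any limit cycle. In the same regime, \emph{unaveraged DMHE-2} means that the state component of either point of a limit cycle is used.

The \emph{running-mean estimator} uses $p_{\max}\ge2$ steps and is given in Algorithm~\ref{alg}. It has a threshold $\varrho\ge0$. For $\varrho=0$ it differs from DMHE-2 only in the last step, which needs no communication. For $\varrho>0$ it also shrinks the disturbance sets when the innovation is small. In all cases, the reported estimate is used to form the next prior.

\begin{algorithm}[ht]
\caption{The running-mean estimator}\label{alg}
At time $k$, estimator $i$ performs the following steps.
\begin{enumerate}
\item Form $\bar x_{k-N}$ and $\tilde Y_k$. Set $\tau_k=1$ if $\|\tilde Y_k\|_{\bR^{-1}}\ge\varrho$, and $\tau_k=\|\tilde Y_k\|_{\bR^{-1}}/\varrho$ otherwise.
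\item For $p=1,\ldots,p_{\max}$, solve the $i$th part of \eqref{iter} with $\tau_k\WW^i$ in place of $\WW^i$, and exchange the result.
\item Report the $i$th part of
\[
\hat x_{k-N|k}=\frac1{p_{\max}-1}\sum_{p=2}^{p_{\max}}\frac{z_x^{[p]}+z_x^{[p-1]}}2 .
\]
\end{enumerate}
\end{algorithm}

\section{Stability analysis}

\subsection{Convergence of DMHE-2 to cycles}
We first describe the iteration at a single sampling instant.

\begin{theorem}\label{thm:cycle}
In (a)--(c), let Assumption~\ref{as:state} hold.
\begin{enumerate}
\item[(a)] The iterates \eqref{iter} are bounded, and every accumulation point of $(z^{[p]},z^{[p-1]})$ is a cycle. If $\ZZ$ is semialgebraic, the even iterates and the odd iterates both converge.
\item[(b)] If $K\succ0$, then $z^{[p]}\to z^o$.
\item[(c)] Suppose that $K$ has a negative eigenvalue, so that $M\psi=\mu M_d\psi$ for some $\mu>2$ and $\psi\ne0$. Then $\Pi\psi\neq0$. Let $\bar z$ be interior to $\ZZ$, and fix $Y^\circ$ with $(\Pi\psi)^\T\bR^{-1}Y^\circ\ne0$. If $\tilde Y_k=\varepsilon Y^\circ$ with $\varepsilon\ne0$ sufficiently small, then every limit cycle consists of two distinct points, at least one of which lies on the boundary of $\ZZ$.
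\item[(d)] If $\XX=\RR^{n_x}$ and $K_{xx}$ has a negative eigenvalue, there are noise-free data for which both $z^{[p]}$ and $z^{[p]}+z^{[p-1]}$ grow exponentially.
\end{enumerate}
\end{theorem}

Part (b) is the classical convergence property of regular splittings (see \cite{luo} for complementarity problems) and is included for comparison. The last claim of (a) uses the following result.

\begin{lemma}[{\cite[Theorem~2.9]{abs}, semialgebraic case}]\label{lem:kl}
Let $f$ be a proper, lower semicontinuous, semialgebraic function, and let $c_1,c_2>0$. Suppose that, for all $q$,
\[
f(\zeta_{q+1})+c_1\|\zeta_{q+1}-\zeta_q\|^2\le f(\zeta_q),
\]
and that $f$ has a limiting subgradient at $\zeta_{q+1}$ of norm at most $c_2\|\zeta_{q+1}-\zeta_q\|$. If $(\zeta_q,f(\zeta_q))$ converges to $(\zeta,f(\zeta))$ along a subsequence, then $\zeta_q\to\zeta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
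(a) For $z=m+d$ and $z'=m-d$, define
\[
E(z,z')=2\Phi(m)+d^\T Kd,\qquad E_p=E(z^{[p]},z^{[p-1]}).
\]
The function $E$ is symmetric in its arguments, and $E\ge2\Phi(m)-\Delta\geq-\Delta$ on $\ZZ\times\ZZ$. Its gradient with respect to $z$ is \eqref{grad}. Hence $z^{[p]}$ minimizes over $\ZZ$ the quadratic $E(\cdot,z^{[p-1]})$, whose Hessian is $M_d$. Comparing $z^{[p]}$ with $z^{[p-2]}$ gives
\begin{equation}\label{descent}
E_p+\tfrac12\|z^{[p]}-z^{[p-2]}\|^2_{M_d}\le E_{p-1}.
\end{equation}
This holds for $p\ge3$, and also for $p=2$ if $\bar z\in\ZZ$.

For $p\ge2$, the midpoint and amplitude of $(z^{[p]},z^{[p-1]})$ therefore satisfy $2\Phi(m)\le E_2+\Delta$ and $d^\T Kd\le E_2$. Both are bounded, and so are the iterates. Summing \eqref{descent} shows that $z^{[p]}-z^{[p-2]}\to0$. By continuity of $J$, every accumulation point is a cycle.

If $\ZZ$ is semialgebraic, let $f$ equal $E$ on $\ZZ\times\ZZ$ and $+\infty$ elsewhere, and let $\zeta_q=(z^{[2q-1]},z^{[2q]})$. Two applications of \eqref{descent} give the decrease required in Lemma~\ref{lem:kl}. The optimality conditions for $z^{[2q+1]}$ and $z^{[2q+2]}$ show that $\big(M_r(z^{[2q+2]}-z^{[2q]}),0\big)$ is a subgradient of $f$ at $\zeta_{q+1}$. The sequence is bounded and $f$ is continuous on its closed domain, so the lemma applies.

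(b) Here $\DD=\{0\}$. By Theorem~\ref{thm:mid}, every limit cycle equals $(z^o,z^o)$.

(c) If $\Pi\psi=0$, then $\psi^\T M\psi=\psi^\T S\psi\le\psi^\T M_d\psi$, which contradicts $\mu>2$. Normalize $\psi$ and extend it to an $M_d$-orthonormal basis $\psi_1=\psi,\psi_2,\ldots$ with $M\psi_j=\mu_jM_d\psi_j$. Put $t_j=1-\mu_j$. The unconstrained minimizer of $\Phi$ is $z^u=\bar z+M^{-1}\Pi^\T\bR^{-1}\tilde Y_k$. Without constraints, the iterates would satisfy
\[
z^{[p]}-z^u=\varepsilon\sum_jc_jt_j^p\psi_j,\qquad
E_p-2\Phi(z^u)=\frac{\varepsilon^2}2\sum_jc_j^2t_j^{2p-2}(1-t_j^2),
\]
where $c_j=-\mu_j^{-1}(\Pi\psi_j)^\T\bR^{-1}Y^\circ$. Since $c_1\ne0$ and $t_1<-1$, the last sum is negative at some step $p_0$ that does not depend on $\varepsilon$.

For small $\varepsilon$, the first $p_0$ unconstrained iterates lie in $\ZZ$, so they coincide with those of \eqref{iter}. By \eqref{descent}, every limit cycle then has $E<2\Phi(z^u)\le2\Phi(m)$, and hence $d^\T Kd<0$. If both of its points were interior, the optimality conditions would read $\nabla\Phi(m)\pm Kd=0$. This would give $Kd=0$, a contradiction.

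(d) Let $D=(M_d)_{xx}$, and choose $\psi\ne0$ with $M_{xx}\psi=\mu D\psi$ and $\mu>2$. As in (c), $O\psi\ne0$. Put $a_p=\psi^\T D(z_x^{[p]}-M_{xx}^{-1}b_x)$. The state is unconstrained, so the state component of $M_dz^{[p]}+M_rz^{[p-1]}-b$ vanishes. This gives
\[
a_p=(1-\mu)a_{p-1}+\omega_p ,
\]
where $\omega_p$ is a fixed linear function of $z_w^{[p]}$ and $z_w^{[p-1]}$. Thus $|\omega_p|\le\bar\omega$ for a constant $\bar\omega$ that does not depend on the data, and
\[
|a_p|-\frac{\bar\omega}{\mu-2}\ge(\mu-1)\Big(|a_{p-1}|-\frac{\bar\omega}{\mu-2}\Big).
\]
For $\nu_k=0$ and $x_{k-N}=\bar x_{k-N}+s\psi$, we have $a_0=-s\mu^{-1}\|O\psi\|^2_{\bR^{-1}}$. If $s$ is large, then $|a_p|$ grows exponentially. So does $|a_p+a_{p-1}|=|(2-\mu)a_{p-1}+\omega_p|$.
\end{proof}

\subsection{Stability of the midpoint estimator}
Let $e_k=\hat x_{k-N|k}-x_{k-N}$, and define
\[
\Xi=P^{-1}+O^\T(\bR+\Gamma\bQ\Gamma^\T)^{-1}O,\qquad \kappa=\|\Xi^{-1/2}P^{-1}A\,\Xi^{-1/2}\| .
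\]
The matrix $\Xi^{-1}P^{-1}A$ is the error matrix of the unconstrained centralized estimator \cite[Theorem~3]{li}, and $\kappa$ is its operator norm for $\|\cdot\|_\Xi$. The size of the actual disturbances and noise is measured by
\[
\sigma_k=\|w_{k-N-1}\|_{P^{-1}}+\|\nu_k\|_{\bR^{-1}} .
\]
As in \cite{li}, stability refers to the error dynamics with $w_k=0$ and $v_k=0$.

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{as:state} hold, and let the true states lie in $\XX$.
\begin{enumerate}
\item[(a)] Unaveraged DMHE-2 satisfies
\[
\|e_k\|_\Xi\le\kappa\|e_{k-1}\|_\Xi+\sigma_k+\sqrt\Delta+\sup_{d\in\DD}\|d_x\|_\Xi .
\]
\item[(b)] Suppose that every $\WW^i$ is symmetric, and that $x_k+d_x\in\XX$ for all $k$ and all $d\in\DD$ (which is automatic if $\XX=\RR^{n_x}$). Then the midpoint estimator satisfies
\begin{equation}\label{iss}
\|e_k\|_\Xi\le\kappa\|e_{k-1}\|_\Xi+\sigma_k .
\end{equation}
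If $\kappa<1$, it is globally exponentially stable, and $\limsup_k\|e_k\|_\Xi\le\limsup_k\sigma_k/(1-\kappa)$.
\end{enumerate}
\end{theorem}

The bound \eqref{iss} depends neither on $\rho(M_d^{-1}M_r)$ nor on the size of the sets $\WW^i$. Its proof compares the midpoint with the point $z^*=(x_{k-N},0)$.

\begin{lemma}\label{lem:err}
If $\nabla\Phi(m)^\T(m-z^*)\le g\|m-z^*\|_M+h^2$ with $g,h\ge0$, then
\[
\|m_x-x_{k-N}\|_\Xi\le\kappa\|e_{k-1}\|_\Xi+\sigma_k+g+h .
\]
\end{lemma}

\begin{proof}
Let $\eta=m-z^*$. We have
\[
\|\eta\|_M^2=\|\eta_x\|_{P^{-1}}^2+\|\eta_w\|_{\bQ^{-1}}^2+\|O\eta_x+\Gamma\eta_w\|_{\bR^{-1}}^2 ,
\]
and the minimum of the right side over $\eta_w$ is $\|\eta_x\|_\Xi^2$. Thus $\|\eta_x\|_\Xi$, $\|\eta_x\|_{P^{-1}}$ and $\|\Pi\eta\|_{\bR^{-1}}$ are all at most $\|\eta\|_M$. Since $\bar x_{k-N}-x_{k-N}=Ae_{k-1}-w_{k-N-1}$,
\begin{align*}
\|\eta\|_M^2&=\nabla\Phi(m)^\T\eta+\eta_x^\T P^{-1}(Ae_{k-1}-w_{k-N-1})+(\Pi\eta)^\T\bR^{-1}\nu_k\\
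&\le\big(g+\kappa\|e_{k-1}\|_\Xi+\sigma_k\big)\|\eta\|_M+h^2 .
\end{align*}
For nonnegative numbers, $t^2\le ct+h^2$ implies $t\le c+h$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
A limit cycle exists by Theorem~\ref{thm:cycle}(a). For (a), take $\zeta=z^*$ and $\delta=0$ in \eqref{key}, and apply Lemma~\ref{lem:err} with $g=0$ and $h=\sqrt\Delta$. The reported estimate is $m_x\pm d_x$ with $d\in\DD$, which accounts for the last term.

For (b), note that $\DD=-\DD$, so $x_{k-N}\pm d_x\in\XX$. By Theorem~\ref{thm:mid}, $z^*\in\ZZ_d$ and $\nabla\Phi(m)^\T(m-z^*)\le0$. Lemma~\ref{lem:err} with $g=h=0$ gives \eqref{iss}, and iterating \eqref{iss} gives the remaining claims.
\end{proof}

For the following class of plants, one choice of $P$ works for all disturbance weights.

\begin{corollary}\label{cor}
Let $\XX=\RR^{n_x}$, let every $\WW^i$ be symmetric, and let $O$ have full column rank. Suppose that $A^\T P_0^{-1}A\preceq P_0^{-1}$ for a block diagonal $P_0\succ0$, as is the case when $\|A\|\le1$. Choose $P=cP_0$ with $c>0$ so small that $P^{-1}\succ O^\T\bR^{-1}O$. Then the midpoint estimator is globally exponentially stable for every $Q$.
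\end{corollary}

\begin{proof}
The choice of $c$ gives $K_{xx}\succ0$. Since $\Xi\succ P^{-1}$, we also have
$\kappa\le\|P^{-1/2}\Xi^{-1/2}\|^2\,\|P^{-1/2}AP^{1/2}\|<1$.
\end{proof}

\begin{rmk}\label{rmk:long}
Corollary~\ref{cor} reaches far beyond \eqref{conv}. Take $n\ge3$ scalar subsystems with $A=\one\one^\T/n$ and $C=Q=R=I$. For $z_x=0$ and $z_w=\one$,
\[
z^\T Mz=nN+n\sum_{t=1}^Nt^2,\qquad z^\T M_dz=(2n-1)N+\sum_{t=1}^Nt^2 .
\]
The ratio tends to $n$ as $N\to\infty$. Since $M\preceq nM_d$ always holds, $\rho(M_d^{-1}M_r)$ tends to its universal upper bound $n-1$, uniformly in $P$. For long horizons no arrival cost restores \eqref{conv}, whereas the corollary applies at every horizon.
\end{rmk}

\begin{rmk}
The proof of \cite[Theorem~5]{li} yields $\|e_k\|^2_{\Xi'}\le8\|Ae_{k-1}\|^2_{P^{-1}}$, where $\Xi'$ is $\Xi$ with $\bQ/2$ in place of $\bQ$. This is a contraction when $8A^\T P^{-1}A\prec\Xi'$. Since $\Xi'\preceq2\Xi$ and $P^{-1}\preceq\Xi$, that inequality implies $\kappa<1/2$. The condition $\kappa<1$ is therefore less demanding.
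\end{rmk}

\subsection{Stability of the running-mean estimator}
We now allow only finitely many iterations. Define
\[
\gamma=\frac{\|M^{-1/2}M_rM_d^{-1/2}\|}{\sqrt{2(p_{\max}-1)}},\qquad
\kappa_1=\|\bR^{-1/2}OA\,\Xi^{-1/2}\|,\qquad
\sigma_k'=\|Ow_{k-N-1}+\nu_k\|_{\bR^{-1}} .
\]

\begin{theorem}\label{thm:finite}
Let $\XX=\RR^{n_x}$ and $K_{xx}\succ0$, and let every $\WW^i$ be symmetric. For $\varrho=0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{fin0}
\|e_k\|_\Xi\le(\kappa+\gamma\kappa_1)\|e_{k-1}\|_\Xi+\sigma_k+\gamma\sigma'_k+\gamma\sqrt\Delta .
\end{equation}
For $\varrho>0$, with $\gamma_\varrho=\gamma\sqrt{1+\Delta/\varrho^2}$, it satisfies
\begin{equation}\label{fin1}
\|e_k\|_\Xi\le(\kappa+\gamma_\varrho\kappa_1)\|e_{k-1}\|_\Xi+\sigma_k+\gamma_\varrho\sigma'_k .
\end{equation}
Consequently, let $\kappa<1$. For $\varrho=0$, the noise-free error is ultimately $O(p_{\max}^{-1/2})$ as $p_{\max}\to\infty$. For $\varrho>0$, the estimator is globally exponentially stable as soon as $p_{\max}$ is large enough that $\gamma_\varrho\kappa_1<1-\kappa$.
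\end{theorem}

\begin{proof}
Let $m_p$ and $d_p$ be the midpoint and amplitude of the pair $(z^{[p]},z^{[p-1]})$, and let $p\ge2$. By \eqref{grad}, the gradients in the optimality conditions for $z^{[p]}$ and $z^{[p-1]}$ are
\begin{align*}
M_dz^{[p]}+M_rz^{[p-1]}-b&=\nabla\Phi(m_p)+Kd_p,\\
M_dz^{[p-1]}+M_rz^{[p-2]}-b&=\nabla\Phi(m_p)-Kd_p-2M_r(m_p-m_{p-1}).
\end{align*}
By symmetry of the disturbance sets, $z^*\pm d_p$ are feasible. Test the first condition with $z^*+d_p$ and the second with $z^*-d_p$. Both test directions equal $z^*-m_p$, so addition gives
\[
\nabla\Phi(m_p)^\T(m_p-z^*)\le(m_p-m_{p-1})^\T M_r(m_p-z^*).
\]
Lemma~\ref{lem:err} thus applies to $m_p$ with $h=0$ and
\[
g=g_p=\|M^{-1/2}M_rM_d^{-1/2}\|\,\|m_p-m_{p-1}\|_{M_d}.
\]

Since $\bar z$ is feasible, $E_1\le E(\bar z,\bar z)=\|\tilde Y_k\|^2_{\bR^{-1}}$. Also $E_p\ge-\tau_k^2\Delta$. Summing \eqref{descent} and using $z^{[p]}-z^{[p-2]}=2(m_p-m_{p-1})$, we obtain
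\[
2\sum_{p=2}^{p_{\max}}\|m_p-m_{p-1}\|^2_{M_d}\le\|\tilde Y_k\|^2_{\bR^{-1}}+\tau_k^2\Delta .
\]
Average the bounds of Lemma~\ref{lem:err} over $p$, and apply the Cauchy--Schwarz inequality to the mean of the $g_p$. The result is
\[
\|e_k\|_\Xi\le\kappa\|e_{k-1}\|_\Xi+\sigma_k+\gamma\sqrt{\|\tilde Y_k\|^2_{\bR^{-1}}+\tau_k^2\Delta}\,.
\]
Finally, $\tilde Y_k=-OAe_{k-1}+Ow_{k-N-1}+\nu_k$, so $\|\tilde Y_k\|_{\bR^{-1}}\le\kappa_1\|e_{k-1}\|_\Xi+\sigma'_k$. For $\varrho=0$ we have $\tau_k=1$, which gives \eqref{fin0}. For $\varrho>0$ we have $\tau_k\le\|\tilde Y_k\|_{\bR^{-1}}/\varrho$, which gives \eqref{fin1}.
\end{proof}

\subsection{Necessity of averaging and of symmetry}
Let $\WW_0\subset\RR^\ell$ be compact and convex, with the origin in its interior. Call a plant with a tuning \emph{admissible for} $\WW_0$ if $\WW^i=\WW_0$ for all $i$, $\XX=\RR^{n_x}$, $K_{xx}\succ0$ and $\kappa<1$.

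\begin{theorem}\label{thm:nec}
\begin{enumerate}
\item[(a)] For every such $\WW_0$, there is an admissible plant and tuning for which unaveraged DMHE-2 is not Lyapunov stable.
\item[(b)] The midpoint estimator is Lyapunov stable for all plants and tunings admissible for $\WW_0$ if and only if $\WW_0$ is symmetric.
\end{enumerate}
The unstable examples have three subsystems, $N=1$, $C=P=Q=R=I$ and $\kappa\le1/2$.
\end{theorem}

\begin{proof}
Sufficiency in (b) follows from Theorem~\ref{thm:stab}. For the other claims, let $H(\theta)=\max_{w\in\WW_0}\theta^\T w$, and fix a unit vector $\theta$. If $\WW_0$ is not symmetric, choose $\theta$ with $H(\theta)\ne H(-\theta)$. This is possible because a compact convex set is determined by its support function.

\emph{Step 1: the plant.} For $\alpha>2$, take
\begin{equation}\label{plant}
A=\tfrac\alpha2(\one\one^\T-I_3)\otimes\theta\theta^\T,\qquad C=P=Q=R=I,\qquad N=1 .
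\end{equation}
With $\Theta=I_3\otimes\theta\theta^\T$, we find
\[
M=\begin{bmatrix}2I+A^2&A\\A&2I\end{bmatrix},\qquad
M_d=\begin{bmatrix}2I+\frac{\alpha^2}2\Theta&0\\0&2I\end{bmatrix},\qquad
\Xi=2I+\tfrac12A^2 .
\]
The nonzero eigenvalues of $A$ are $\alpha$ and $-\alpha/2$, so $K_{xx}=2I+\alpha^2\Theta-A^2\succeq2I$. Moreover, $\kappa$ is the largest value of $|\lambda|/(2+\lambda^2/2)$ over the eigenvalues $\lambda$ of $A$, which is at most $1/2$. The plant is therefore admissible.

\emph{Step 2: the iteration.} Let the true state, the inputs and the noise be zero, and let $e_{k-1}=(\xi/\alpha)\one\otimes\theta$. Then $\bar x_{k-N}=\xi\one\otimes\theta$. By induction, the three subsystems have identical iterates $(a_p\theta,\hat w_p)$. Let $\pi$ be the Euclidean projection onto $\WW_0$, and put $\varphi(t)=\theta^\T\pi(t\theta)$ and $s_p=\theta^\T\hat w_p$. Then \eqref{iter} gives $\hat w_p=\pi(-\frac\alpha2a_{p-1}\theta)$ and
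\begin{equation}\label{scalar}
\big(2+\tfrac{\alpha^2}2\big)a_p=\xi-\tfrac{\alpha^2}2a_{p-1}-\alpha s_{p-1},\qquad s_p=\varphi\big(-\tfrac\alpha2a_{p-1}\big),\qquad (a_0,s_0)=(\xi,0).
\end{equation}

Choose $r_0>0$ so that the closed ball of radius $r_0$ about the origin is interior to $\WW_0$, and let $r_1=\max_{w\in\WW_0}\|w\|$. The function $\varphi$ is nondecreasing, equals $t$ for $|t|\le r_0$, and satisfies $|\varphi(t)|\le\min\{|t|,r_1\}$. For $t>0$ and $w\in\WW_0$, the inequality $(t\theta-\pi(t\theta))^\T(w-\pi(t\theta))\le0$ gives $\theta^\T w-\varphi(t)\le2r_1^2/t$. The same argument applies to $-\theta$, so
\begin{equation}\label{limits}
\varphi(t)\to H(\theta)\quad\text{and}\quad\varphi(-t)\to-H(-\theta)\qquad\text{as }t\to\infty .
\end{equation}

\emph{Step 3: small errors reach the boundary.} On the invariant plane of vectors $(a\one\otimes\theta,s\one\otimes\theta)$, the matrix $K$ acts as $\left[\begin{smallmatrix}2&-\alpha\\-\alpha&2\end{smallmatrix}\right]$, which has a negative eigenvalue. On this plane $M_d^{-1}M$ has positive entries. Its largest eigenvalue there exceeds $2$ and has an eigenvector $\psi$ with positive coordinates $(\psi_a,\psi_s)$. The innovation is $-\xi O(\one\otimes\theta)$, and
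\[
(\Pi\psi)^\T O(\one\otimes\theta)=3\big(\psi_a+\alpha(\alpha\psi_a+\psi_s)\big)>0 .
\]
Since $\XX=\RR^{n_x}$, the differences $z^{[p]}-\bar z$ depend on the data only through the innovation. Theorem~\ref{thm:cycle}(c) therefore shows that, for all sufficiently small $\xi\ne0$, every limit cycle has a disturbance estimate on the boundary of $\WW_0$. We also take $|\xi|<r_0/2$.

\emph{Step 4: the limit cycles.} Let $(a,s)$ and $(a',s')$ describe a limit cycle. Put $t=-\alpha a'/2$ and $t'=-\alpha a/2$, so that $s=\varphi(t)$ and $s'=\varphi(t')$. By Step 3, $\max\{|t|,|t'|\}>r_0$. Subtracting and adding the two state equations in \eqref{scalar} gives
\begin{equation}\label{sumdiff}
a-a'=\tfrac\alpha2(s-s'),\qquad (2+\alpha^2)\,\frac{a+a'}2=\xi-\alpha\,\frac{s+s'}2 .
\end{equation}
Hence $t-t'=\frac{\alpha^2}4(s-s')$ and $|t+t'|\le\frac12|s+s'|+|\xi|$.

If $tt'\ge0$, the last inequality and $|\varphi(t)|\le|t|$ give $|t|+|t'|\le2|\xi|<r_0$, which is impossible. So $t$ and $t'$ have opposite signs, and $|s-s'|\ge r_0$. It follows that $|t|+|t'|\ge\alpha^2r_0/4$ and $\big||t|-|t'|\big|\le2r_1$, whence
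\begin{equation}\label{large}
\min\{|t|,|t'|\}\ge\alpha^2r_0/8-r_1 .
\end{equation}

\emph{Step 5: instability.} Fix $\alpha$ so that the right side of \eqref{large} is positive. Then $|a|$ and $|a'|$ stay bounded away from zero as $\xi\to0$, which proves (a).

If $\WW_0$ is not symmetric, \eqref{limits} and \eqref{large} allow us to fix $\alpha$ so large that $|s+s'|\ge\frac12|H(\theta)-H(-\theta)|$ for all these cycles. By \eqref{sumdiff},
\[
\Big|\frac{a+a'}2\Big|\ge\frac{\alpha|H(\theta)-H(-\theta)|/4-|\xi|}{2+\alpha^2}.
\]
Thus the error $e_k$ of the midpoint estimator stays bounded away from zero as $e_{k-1}\to0$. This proves necessity in (b).
\end{proof}

\section{Case study on a three-subsystem process}

\subsection{Process description}
We solve \eqref{plant} exactly for scalar subsystems, with $\alpha=4$ and $\WW_0=[-r,r]$. The eigenvalues of $A$ are $4,-2,-2$, and $\kappa=1/2$. The recursion \eqref{scalar} becomes
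\begin{equation}\label{ex}
a_p=0.1\xi-0.8a_{p-1}-0.4s_{p-1},\qquad s_p=\mathrm{sat}_r(-2a_{p-1}),
\end{equation}
where $\mathrm{sat}_r$ clips to $[-r,r]$. Its linear part is $-L$, with $L=\left[\begin{smallmatrix}0.8&0.4\\2&0\end{smallmatrix}\right]$. Since $\rho(L)=(2+2\sqrt6)/5\approx1.38$, condition \eqref{conv} fails.

\subsection{Results at one sampling instant}
For $0<\xi\le27r$, the points $z^\pm=(\xi/18\pm2r,\ \pm r)$ form a cycle of \eqref{ex}. We show that the even iterates converge to $z^+$ and the odd iterates to $z^-$. Negative values of $\xi$ follow by a change of sign.

Suppose first that $\xi\ge3r$. Then $(a_1,s_1)=(-0.7\xi,-r)\le z^-$ componentwise. The map \eqref{ex} reverses the componentwise order, so $s_p=(-1)^pr$ for all $p\ge1$. The deviation of $a_p$ from the cycle is then multiplied by $-0.8$ at each step.

Suppose next that $0<\xi<3r$, and put $(\tilde a_p,\tilde s_p)=(-1)^p(a_p-\xi/10,\ s_p+\xi/5)$. This vector is positive for $p=0$, and
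\[
\tilde a_p=0.8\tilde a_{p-1}+0.4\tilde s_{p-1},\qquad \tilde s_p=\min\{2\tilde a_{p-1},\ r+(-1)^p\xi/5\}.
\]
By induction, it stays above a small positive multiple of the Perron vector of $L$. By Theorem~\ref{thm:cycle}(a), $\tilde a_p$ has limits $\tilde a,\tilde a'$ along the two parities, and they are positive. If the limit of $\tilde s_p$ that follows $\tilde a$ were $2\tilde a$, we would have $\tilde a=0.8\tilde a'+0.8\tilde a$, that is, $\tilde a=4\tilde a'$. This contradicts $\tilde a'\ge0.8\tilde a$. The same holds with the parities exchanged. Both disturbance limits are therefore saturated, and \eqref{sumdiff} identifies the cycle as $z^\pm$.

\subsection{Results for the estimation error}
Without noise, an error $e_{k-1}=\epsilon_{k-1}\one$ gives $\xi=4\epsilon_{k-1}$. Table~\ref{tab} lists the resulting recursions. Each leaves the range $0<|\epsilon|\le27r/4$ invariant. Unaveraged DMHE-2 turns an arbitrarily small error into a permanent error proportional to $r$, which is the order allowed by Theorem~\ref{thm:stab}(a). The error of the midpoint estimator tends to zero geometrically.

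\begin{table}[ht]
\centering
\caption{Exact noise-free error dynamics for $0<|\epsilon_{k-1}|\le27r/4$.}\label{tab}
\begin{tabular}{llc}
\toprule
Reported estimate & Recursion & $\lim_k|\epsilon_k|$\\
\midrule
Limit of even iterates & $\epsilon_k=\frac29\epsilon_{k-1}+2r\,\mathrm{sign}(\epsilon_{k-1})$ & $18r/7$\\[2pt]
Limit of odd iterates & $\epsilon_k=\frac29\epsilon_{k-1}-2r\,\mathrm{sign}(\epsilon_{k-1})$ & $18r/11$\\[2pt]
Midpoint & $\epsilon_k=\frac29\epsilon_{k-1}$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The example also explains the threshold in Algorithm~\ref{alg}. For $\varrho=0$, fixed $p_{\max}$ and sufficiently small $\xi$, no iterate saturates. The running mean is then linear in $\xi$, with a gain of order $\rho(L)^{p_{\max}}/p_{\max}$. The origin is therefore unstable for large $p_{\max}$, and the last term of \eqref{fin0} cannot be deleted.

\section{Conclusions}
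We studied constrained iterative DMHE outside the region in which its iteration converges. When the state block of the convergence condition holds, the hard bounds on the disturbances turn divergence into an oscillation of period two, whose midpoint is a centralized estimate with tightened constraints. Under the condition $\kappa<1$, and with a margin in any state constraints, the midpoint estimator is exponentially stable for symmetric disturbance sets. This guarantee fails for every nonsymmetric set with the origin in its interior. For symmetric sets and unconstrained states, a running mean gives explicit bounds with finitely many iterations.

We do not claim that $\kappa<1$ is necessary for a given plant, or that the rate $p_{\max}^{-1/2}$ is optimal. Constraints on later states of the window couple the local feasible sets and are not covered by this analysis.

\end{document}
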